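# The Critical Separation for Adaptive Robust Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Huber's model with an unknown contamination proportion $\epsilon$, a confidence interval for a Gaussian mean has length at least of order $1/\sqrt{\log n}$. With Laplace noise or an unknown variance, it cannot shrink at all. We determine how far these bounds can be improved when $\epsilon\le 1/5$ and the contamination is known to be at Kolmogorov distance at least $\delta$ from the inlier law. Every location family with a bounded density has a critical separation $\delta^*$, and so does the Gaussian location-scale family. Above $\delta^*$, the length $O(n^{-1/2}+\epsilon)$ is attainable without knowing $\epsilon$. Below it, no interval shrinks. We compute $\delta^*$ in several families. For $\epsilon\le0.05$, it is about $0.506$ for Laplace noise and lies between $0.450$ and $0.463$ for Gaussian noise of unknown variance. For Gaussian noise of known variance it is zero. There we find the optimal length jointly in $(n,\epsilon,\delta)$ outside a constant-factor window, and show that it jumps from a logarithmic to a polynomial rate.

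## 1 Introduction

Let $X_1,\ldots,X_n$ be independent draws from the contamination model of Huber (1964),
$$(1-\epsilon)N(\theta,1)+\epsilon Q .$$
If $\epsilon$ is known, an interval around the sample median covers $\theta$ and has length of order $n^{-1/2}+\epsilon$. We call this the oracle length. Luo and Gao (2024) proved that if only a constant upper bound on $\epsilon$ is known, the optimal length is of order
$$L=\frac1{\sqrt{\log n}}+\frac1{\sqrt{\log(1/\epsilon)}}. \tag{1}$$
They also proved that no interval shrinks when the noise is Laplace, or when it is Gaussian with unknown variance.

These results are sharp, so a shorter interval must give up coverage for some $Q$. This paper asks which $Q$ must be given up.

The contamination behind the $1/\sqrt{\log n}$ lower bound is almost the same as the inlier law. That suggests a minimal assumption: the outliers, as a population, differ from the inliers. With $F$ the inlier distribution function, we require
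$$\sup_x|Q(x)-F(x)|\ge\delta. \tag{2}$$
This imposes no smoothness, shape or moment condition on $Q$, and it does not make $\epsilon$ identifiable. Our results are as follows.

1. **Gaussian noise of known variance.** Any fixed $\delta>0$ restores the oracle length. For small $\delta$ and large enough $n$, the optimal length on clean data is of order $\delta^{-3/2}e^{1/(8\pi\delta^2)}/\sqrt n$. The rate (1) persists up to a critical value of $\delta$, of order $1/\sqrt{\log n}$, and there the length drops by a power of $n$ (Theorems 1 and 2).

2. **General families.** Under boundedness conditions on the density, the obstruction to the oracle length is confined to an explicit set of *invisible* contaminations, which has at most three parameters. Removing any neighborhood of this set gives the oracle length, even when the scale is unknown (Theorem 3).

3. **An all-or-nothing law.** Consider a location family with a bounded density, or the Gaussian location-scale family, and fix $\delta$. The oracle length is attainable if $\delta$ exceeds a critical value $\delta^*$, and no interval shrinks if $\delta<\delta^*$ (Theorem 4).

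For example, suppose the noise is Gaussian with unknown variance and $\epsilon\le0.05$. It is then enough to know that the outliers lie at least two standard deviations from $\theta$. The optimal length falls from a constant to the oracle length.

### 1.1 Related Work

*Adaptive Robust Inference.* The closest work is Luo and Gao (2024), whose formulation, two-point reduction and tail tests we use. Diakonikolas, Gao, Kane and Luo (2026) extend (1) to $p$ dimensions, with $n/p$ in place of $n$, and give a computational lower bound. Cho, Luo and Gao (2025) treat discrete models, and Ma, Verchand, Gao and Samworth (2026) treat missing data.

Wang, Chai and Gao (2026) restrict $Q$ to Gaussian location mixtures. On clean data their optimal length is $n^{-1/4}$, and it is at least $n^{-1/8}$ if the variance is unknown. Their class neither contains nor is contained in (2). Xie, Gao and Lafferty (2025) obtain adaptation at no cost for regression coefficients when only the noise is contaminated. We know of no earlier characterization of the separation needed in the location problem.

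*Mixture Proportions.* For known $F$, Patra and Sen (2016) use a goodness-of-fit distance to bound $\epsilon$ from below. We need a bound from above, with the parameters of $F$ unknown. Gadat, Kahn, Marteau and Maugis-Rabusseau (2020) recover $\epsilon$ when $Q$ is a translate of a known $F$. Our general construction uses minimum distance fitting, whose robustness was established by Donoho and Liu (1988).

*Adaptive Confidence Sets.* Giné and Nickl (2010), Hoffmann and Nickl (2011) and Bull (2012) circumvent the impossibility theorem of Low (1997) by removing a small set of functions. We borrow that program and identify the set to remove in Huber's model.

### 1.2 Paper Organization

Section 2 formulates the problem. Section 3 treats the Gaussian location model. Section 4 introduces invisible contamination, and Section 5 derives the critical separation. Section 6 gives extensions. Proofs are in the appendices.

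### 1.3 Notation

We identify a law on $\mathbb R$ with its distribution function and write $\|\cdot\|$ for the supremum norm. The empirical measure is $P_n$ and its distribution function is $F_n$. The law $N(r,1)$ is $\Phi_r$, with $\Phi=\Phi_0$, density $\phi$ and $\bar\Phi=1-\Phi$. For a map $g$, $gH$ is the law of $g(Z)$ when $Z\sim H$.

Throughout, $\alpha\in(0,1/4)$ and $\epsilon_{\max}\in(0,1/5]$ are fixed, and
$$\Lambda(x)=-\log(1-x),\qquad \kappa=\Lambda(\epsilon_{\max})/\epsilon_{\max}>1 .$$
The relations $\lesssim$ and $\asymp$ hide constants that may depend on $\alpha$, $\epsilon_{\max}$ and the model.

## 2 Problem Setting

Let $F$ have density $f$. The parameter is a map $g(x)=\theta+\sigma x$ in a group $G$. In the *location model*, $\sigma=1$ and $f$ is assumed bounded. In the *location-scale model*, $\sigma>0$ is unknown and both $f(x)$ and $xf(x)$ are assumed bounded. The observations are i.i.d. from
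$$P_{\epsilon,g,Q}=g\big((1-\epsilon)F+\epsilon Q\big),$$
so $Q$ is the law of a standardized outlier.

Given a nonempty class $\mathcal Q$, an *adaptive robust confidence interval (ARCI) over $\mathcal Q$* is an interval $\widehat{\rm CI}$ with
$$P_{\epsilon,g,Q}(\theta\in\widehat{\rm CI})\ge1-\alpha\quad\text{for all }\epsilon\in[0,\epsilon_{\max}],\ g\in G,\ Q\in\mathcal Q .$$
The optimal length $r_\alpha(\epsilon,\mathcal Q)$ is the infimum of all $r$ for which some ARCI over $\mathcal Q$ satisfies
$$P_{\epsilon',g,Q}\big(|\widehat{\rm CI}|>\sigma r\big)\le\alpha\quad\text{for all }\epsilon'\in[0,\epsilon],\ g\in G,\ Q\in\mathcal Q .$$
When $\mathcal Q$ contains all laws, this is the problem of Luo and Gao (2024). Our main example is
$$\mathcal Q_\delta=\{Q:\|Q-F\|\ge\delta\},\qquad 0<\delta<1 .$$
The interval may depend on $\mathcal Q$. Clean data belong to the model for every $\mathcal Q$.

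All lower bounds use the following form of Proposition 2 of Luo and Gao (2024).

**Lemma 1.** *For $i=0,1$, let $P_i=P_{\epsilon_i,g_i,Q_i}$ with $Q_i\in\mathcal Q$, where $\epsilon_0\le\epsilon$ and $\epsilon_1\le\epsilon_{\max}$. If ${\rm TV}(P_0^{\otimes n},P_1^{\otimes n})\le1/4$, then $r_\alpha(\epsilon,\mathcal Q)\ge|\theta_1-\theta_0|/\sigma_0$.*

## 3 Separation in the Gaussian Location Model

In this section $F=\Phi$ and $\sigma=1$. Define
$$t=\frac1{\sqrt{2\pi}\,\delta},\qquad A(u)=\frac{u^{3/2}e^{u^2/4}}{\sqrt n}+\epsilon\,u^2e^{u^2/2}.$$
We assume $t\ge5$, and no constant in this section depends on $\delta$. Larger values of $\delta$ are covered by Theorem 4.

### 3.1 A Lower Bound

**Theorem 1.** *There are constants $c,C_*>0$ such that, for $t\ge5$, $n\ge3$ and $\epsilon\in[0,\epsilon_{\max}]$,*
$$r_\alpha(\epsilon,\mathcal Q_\delta)\ge c\min\{A(t),1/t\}.$$
*If $tA(\kappa t)\ge C_*$, then also $r_\alpha(\epsilon,\mathcal Q_\delta)\ge cL$.*

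The second statement strengthens the lower bound (1). That bound remains true after every $Q$ in a Kolmogorov ball around $\Phi$ has been excluded, provided the radius satisfies the stated condition.

### 3.2 A Matching Interval

Under (2), the distance from the data law to the true inlier law is at least $\epsilon\delta$. Each candidate $\theta$ can therefore be given its own contamination budget,
$$\hat\epsilon(\theta)=\min\Big\{\epsilon_{\max},\ \frac{\|F_n-\Phi_\theta\|+\gamma}{\delta}\Big\},\qquad\gamma=\sqrt{\frac{\log(16/\alpha)}{2n}} .$$
Let $u_1=t+1/t$ and $u_2=\kappa t+1/t$. We accept $\theta$ if, for $j=1,2$ and for both signs,
$$P_n\big(\pm(X-\theta)\ge u_j\big)\ \ge\ (1-\hat\epsilon(\theta))\,\bar\Phi(u_j)-\sqrt{\frac{32\,\bar\Phi(u_j)}{\alpha n}} . \tag{3}$$

We also use Proposition 4 of Luo and Gao (2024). For $n$ above a constant, it gives an interval which, for all $\epsilon\le0.49$ and all $Q$, covers $\theta$ with probability at least $1-\alpha/2$ and has length $O(L)$ with probability at least $1-\alpha/2$. Let $\widehat{\rm CI}$ be its intersection with the convex hull of the accepted points.

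**Theorem 2.** *There are constants $c_*\in(0,1]$ and $C$ such that the following holds for $t\ge5$ and $n\ge C$. The interval $\widehat{\rm CI}$ is an ARCI over $\mathcal Q_\delta$. For every $\epsilon\in[0,\epsilon_{\max}]$, $\theta$ and $Q$, with probability at least $1-\alpha$, its length is at most $CL$, and at most $CA(t)$ if $tA(\kappa t)\le c_*$.*

### 3.3 A Discontinuous Transition

Together, the two theorems give
$$r_\alpha(\epsilon,\mathcal Q_\delta)\asymp\begin{cases}A(t),& tA(\kappa t)\le c_*,\\ L,& tA(\kappa t)\ge C_*.\end{cases} \tag{4}$$
The remaining window is crossed by changing $n$ and $\epsilon$ by constant factors.

The regime is decided by $A(\kappa t)$, but the length is $A(t)$. This produces a jump. Take $\epsilon=0$ and $\delta=a/\sqrt{\log n}$ with $a$ fixed. As $n\to\infty$,
$$r_\alpha(0,\mathcal Q_\delta)\asymp\begin{cases}(\log n)^{-1/2},& a\le\kappa/\sqrt{4\pi},\\ (\log n)^{3/4}\,n^{-\frac12+\frac1{8\pi a^2}},& a>\kappa/\sqrt{4\pi}.\end{cases}$$
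At the critical value, the exponent of $1/n$ jumps from $0$ to $(1-\kappa^{-2})/2$.

The reason is the following. A shift by $r$ earns a budget of about $\beta=tr$. With that budget, the shift can be hidden everywhere except beyond the point $\Lambda(\beta)/r$ in the tail. This point is near $t$ for a tiny shift and near $\kappa t$ for a shift that uses the whole budget $\epsilon_{\max}$. So the larger shift is the last to be ruled out, and by then all intermediate shifts are ruled out as well.

## 4 Invisible Contamination

We return to the general models of Section 2. Call $Q$ *invisible* if mixing it with $F$ produces another clean law. The invisible laws form the set
$$\mathcal N=\big\{Q:\ (1-\epsilon)F+\epsilon Q=gF\ \text{ for some }\epsilon\in(0,\epsilon_{\max}],\ g\in G\big\}.$$
This set is indexed by $(\epsilon,g)$, so it has at most three parameters. Its closure contains only atomless laws and is therefore nowhere dense in the Kolmogorov metric. For the Gaussian location model, $\mathcal N=\{\Phi\}$.

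### 4.1 Lack of Fit Is Proportional to $\epsilon$

Away from $\mathcal N$, no choice of location and scale can absorb the contamination, even to first order in $\epsilon$.

**Proposition 1.** *For each $\eta>0$ there is $c_\eta>0$ such that*
$$\inf_{g\in G}\big\|(1-\epsilon)F+\epsilon Q-gF\big\|\ge c_\eta\,\epsilon$$
*for all $\epsilon\in[0,\epsilon_{\max}]$ and all $Q$ with ${\rm dist}(Q,\mathcal N)\ge\eta$.*

The density is not assumed to be continuous, positive or symmetric. The difficult case is $\epsilon\to0$. There we compose an approximate domination inequality with itself about $1/\epsilon$ times, which makes it exact in the limit. This step resembles the group privacy argument in differential privacy (Dwork and Roth, 2014).

### 4.2 Attaining the Oracle Length

Let $\gamma_n=\sqrt{\log(2/\alpha)/(2n)}$. For $K>0$, define
$$T_n=\inf_{g\in G}\|F_n-gF\|,\qquad\hat\epsilon=\min\{\epsilon_{\max},\,K(T_n+\gamma_n)\},$$
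and let
$$\widehat{\rm CI}_K=\text{closed convex hull of }\big\{g(0):\ \|F_n-gF\|\le\hat\epsilon+\gamma_n\big\}. \tag{5}$$

**Theorem 3.** *Consider either model of Section 2.*

*(i) If ${\rm dist}(\mathcal Q,\mathcal N)\ge\eta>0$ and $K\ge1/c_\eta$, then $\widehat{\rm CI}_K$ is an ARCI over $\mathcal Q$.*

*(ii) Let $n\ge800\log(2/\alpha)$. For every $K>0$, $\epsilon\le\epsilon_{\max}$, $g$ and $Q$, with probability at least $1-\alpha$,*
$$|\widehat{\rm CI}_K|\le C(K+1)\,\sigma\,(n^{-1/2}+\epsilon),$$
*where $C$ depends only on the model and $\alpha$.*

*(iii) Suppose some $Q\in\mathcal Q$ satisfies $(1-\epsilon_1)F+\epsilon_1Q=gF$ with $\epsilon_1\le\epsilon_{\max}$ and $g(x)=\theta+\sigma x$. Then $r_\alpha(0,\mathcal Q)\ge|\theta|/\sigma$ for every $n$.*

Thus a positive distance from $\mathcal N$ gives the oracle length, while a single invisible law that moves the location prevents shrinking.

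The constant $c_\eta$ comes from compactness, but it is not needed to define an interval. One may keep every $g$ for which $\|F_n-P_{\epsilon',g,Q'}\|\le\gamma_n$ for some $\epsilon'\le\epsilon_{\max}$ and $Q'\in\mathcal Q$. The resulting set of locations covers $\theta$ with probability at least $1-\alpha$. By Proposition 1, it is contained in (5) with $K=1/c_\eta$.

## 5 The Critical Separation

### 5.1 An All-or-Nothing Law

Define
$$\delta^*=\sup_{Q\in\mathcal N}\|Q-F\| .$$

**Theorem 4.** *Consider a location model with a bounded density, or the Gaussian location-scale model. Fix $\delta\in(0,1)$. The constants below may depend on $\delta$.*

*(i) If $\delta<\delta^*$, then $r_\alpha(\epsilon,\mathcal Q_\delta)\ge c>0$ for all $n$ and all $\epsilon\in[0,\epsilon_{\max}]$.*

*(ii) If $\delta>\delta^*$ and $n\ge800\log(2/\alpha)$, then $r_\alpha(\epsilon,\mathcal Q_\delta)\lesssim n^{-1/2}+\epsilon$ for all $\epsilon\in[0,\epsilon_{\max}]$. One interval attains this for every $\epsilon$. If $f$ has finite Fisher information, the reverse inequality also holds.*

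Without separation, each tail shape has its own rate (Luo and Gao, 2024, Theorem 5). Under a fixed separation, what decides between a constant length and the oracle length is the single number $\delta^*$.

### 5.2 Examples

Let
$$\delta_0=\sqrt{\frac{1+\sqrt5}{4\pi}}\;e^{1-\sqrt5/2}=0.4509\ldots$$

**Proposition 2.** *The critical separation takes the values in Table 1. Every location model with a bounded symmetric density has $\delta^*\le1/(2-\epsilon_{\max})$.*

| Model | $\delta^*$ | at $\epsilon_{\max}=0.05$ |
|---|---|---|
| Gaussian location | $0$ | $0$ |
| Location, $f\propto e^{-\lvert x\rvert^\beta}$ with $\beta>1$, or $f$ compactly supported | $0$ | $0$ |
| Logistic location | $(1+\sqrt{1-\epsilon_{\max}})^{-2}$ | $0.256$ |
| Cauchy location | $\frac{2}{\pi\epsilon_{\max}}\arcsin\frac{\epsilon_{\max}}{2-\epsilon_{\max}}$ | $0.327$ |
| Gaussian location-scale | in $[\delta_0,\kappa\delta_0]$ | in $[0.450,0.463]$ |
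| Laplace location | $(1+\sqrt{1-\epsilon_{\max}})^{-1}$ | $0.506$ |

*Table 1: Critical separations.*

The threshold is not ordered by tail weight, since Laplace noise needs more separation than Cauchy noise. As $\epsilon_{\max}\to0$, the Laplace threshold and the general bound for symmetric densities both tend to $1/2$.

The example in the introduction also follows. A law with no mass in $(-2,2)$ is at distance at least $1/2-\bar\Phi(2)>0.477$ from $\Phi$.

## 6 Some Extensions

### 6.1 Coverage for Every Fixed Contamination

The separation $\delta$ cannot be learned from the data, since otherwise (1) could be beaten. It can be dropped if the sample size at which coverage begins is allowed to depend on $Q$.

**Corollary 1.** *Consider the Gaussian location model, and let $\omega_n\to\infty$. There are intervals with the following properties.*

*(a) For every $Q$ there is $n(Q)$ such that, for $n\ge n(Q)$, coverage is at least $1-\alpha$ uniformly over $\theta$ and $\epsilon\le\epsilon_{\max}$.*

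*(b) For all large $n$, uniformly over $\theta$, $Q$ and $\epsilon\le\epsilon_{\max}$, the length is at most $\omega_n(n^{-1/2}+\epsilon)$ with probability at least $1-\alpha$.*

*No intervals have both properties if $\omega_n$ is bounded.*

So uniformity in $\epsilon$ alone has an unbounded but arbitrarily slowly growing cost. The exponential cost in (1) arises from also requiring uniformity as $Q$ approaches $\Phi$.

### 6.2 Multivariate Data

Let $\|\cdot\|_{\rm H}$ be the supremum over halfspaces of $\mathbb R^p$. Suppose the data are drawn from $(1-\epsilon)N(\theta,S)+\epsilon Q$ with $\epsilon\le\epsilon_{\max}$, and assume $\|Q-N(\theta,S)\|_{\rm H}\ge\delta$. Let $\delta^*=0$ if $S=I_p$ is known. If $S\succ0$ is unknown, let $\delta^*$ be the univariate Gaussian location-scale threshold.

**Corollary 2.** *If $\delta>\delta^*$, there is a constant $C$, independent of $p$, such that the following holds for $n\ge Cp$. Some set that does not depend on $\epsilon$ contains $\theta$ and has diameter at most $C(\sqrt{p/n}+\epsilon)$ in the norm $|S^{-1/2}\cdot|$, with probability at least $1-\alpha$. If $\delta<\delta^*$, no set with coverage $1-\alpha$ has a diameter that shrinks uniformly over clean Gaussian laws.*

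Without separation, the optimal diameter is logarithmic even for $S=I_p$ (Diakonikolas, Gao, Kane and Luo, 2026). We make no claim that our set can be computed efficiently.

### 6.3 Separation in Total Variation

The Kolmogorov distance in (2) cannot be replaced by total variation. Given any $Q$, let $Q_M$ be the empirical law of $M$ independent draws from $Q$. Then ${\rm TV}(Q_M,F)=1$. The average of $P_{\epsilon,g,Q_M}^{\otimes n}$ is within $n^2/M$ of $P_{\epsilon,g,Q}^{\otimes n}$ in total variation, because the two can be coupled to agree unless one draw is used twice.

Letting $M\to\infty$ shows that coverage and length guarantees over finitely supported laws extend to all $Q$. Hence even mutual singularity of outliers and inliers gives no improvement.

## Appendix A. Proofs in Sections 2 and 3

We use the DKW inequality (Massart, 1990): a sample from $P$ satisfies $\mathbb P(\|F_n-P\|>y)\le2e^{-2ny^2}$. We also use the standard bounds
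$${\rm TV}(P^{\otimes n},P'^{\otimes n})\le\tfrac12\big(e^{n\chi^2(P,P')}-1\big)^{1/2},\qquad{\rm TV}(P^{\otimes n},P'^{\otimes n})\le\sqrt n\,{\rm Hel}(P,P'),$$
where ${\rm Hel}^2=\int(\sqrt p-\sqrt{p'})^2$.

### A.1 Proof of Lemma 1

Under $P_0$, an ARCI misses $\theta_0$ with probability at most $\alpha$ and misses $\theta_1$ with probability at most $\alpha+1/4$. It therefore contains both with probability at least $3/4-2\alpha>\alpha$. ∎

### A.2 Proof of Theorem 1

Write $\Delta(r)=\|\Phi_r-\Phi\|=2\Phi(r/2)-1$ for $r\ge0$. Then
$$\delta tr(1-r^2/24)\le\Delta(r)\le\delta tr. \tag{6}$$
The law in the next lemma is of the least favorable type of Huber (1965). Related laws appear in Appendix E.1 of Luo and Gao (2024). Here the separation of the contamination must also be controlled.

**Lemma 2.** *Let $r\in(0,1]$ and $\beta\in(0,1)$ satisfy $u:=\Lambda(\beta)/r\ge4$, and put $\bar m=2r\phi(u)/u^2$. Suppose*
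$$\beta+\bar m\le\epsilon_{\max},\qquad\Delta(r)-\bar m\ge\delta(\beta+\bar m). \tag{7}$$
*If $r\le A(u)/20$, then $r_\alpha(\epsilon,\mathcal Q_\delta)\ge r$.*

*Proof.* Let $w(x)=\big((1-\beta)\phi(x-r)-\phi(x)\big)_+$. Since $1-\beta=e^{-ru}$, the function $w$ vanishes for $x\le u$. For $y\ge0$,
$$\frac{w(u+y)}{\phi(u+y)}\le e^{ry}-1\le rye^{ry},\qquad\phi(u+y)\le\phi(u)e^{-uy}.$$
Integrating and using $r\le u/4$ gives
$$0<m:=\int w\le\frac{r\phi(u)}{(u-r)^2}\le\bar m,\qquad\int\frac{w^2}\phi\le\frac{2r^2\phi(u)}{(u-2r)^3}\le\frac{16r^2\phi(u)}{u^3}.$$

Let $P^*$ have density $(\phi+w)/(1+m)$. This density is at least $(1-\beta)\phi(\cdot-r)/(1+m)$. Hence
$$P^*=(1-\epsilon_1)\Phi_r+\epsilon_1Q_1,\qquad\epsilon_1=\frac{\beta+m}{1+m}\le\beta+\bar m\le\epsilon_{\max},$$
for some law $Q_1$. Since $\|P^*-\Phi\|\le m$, condition (7) gives
$$\|Q_1-\Phi_r\|=\frac{\|P^*-\Phi_r\|}{\epsilon_1}\ge\frac{\Delta(r)-\bar m}{\beta+\bar m}\ge\delta .$$
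So $P^*$ belongs to the separated model with $\theta=r$.

As $r\le A(u)/20$, one of the two terms of $A(u)$ is at least $10r$.

If it is the first term, then $n\chi^2(P^*,\Phi)\le n\int w^2/\phi\le1/5$. The total variation between the products is then at most $1/4$, and Lemma 1 applies with $P_0=\Phi$.

If it is the second term, then $m\le\bar m\le\epsilon$. Now $P^*$ is also a contamination of $\Phi$, at level $m/(1+m)\le\epsilon$, by the law with density $w/m$. That law is supported on $[u,\infty)$, so it lies in $\mathcal Q_\delta$. Lemma 1 applies with $P_0=P_1=P^*$. ∎

We apply Lemma 2 with three choices of $(r,\beta)$. Note that $A$ is increasing.

**Step 1.** Let $r\le\epsilon_{\max}/t$ and $\beta=tr(1-t^{-2})$. Then $u\ge\beta/r=t-1/t\ge4$, so $\bar m\le re^{-t^2/2}$. By (6) and $t\ge5$,
$$\frac{\Delta(r)}\delta\ge\beta+\frac r{2t}\ge\beta+\bar m\Big(1+\frac1\delta\Big).$$
This is the second condition in (7). It also gives the first, because $\Delta(r)/\delta\le tr\le\epsilon_{\max}$.

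Moreover $A(u)\ge A(t-1/t)\gtrsim A(t)$. So Lemma 2 applies with $r=c\min\{A(t),1/t\}$ for a small constant $c$. This proves the first claim.

**Step 2.** Assume $tA(\kappa t)\ge C_*$, and take $r=\epsilon_{\max}/t$ in Step 1. Since $\Lambda'\le2$ on $[0,\epsilon_{\max}]$, we have $u\ge\kappa t-2/t$. Hence $A(u)\gtrsim A(\kappa t)\ge C_*/t$. For $C_*$ large, Lemma 2 gives
$$r_\alpha(\epsilon,\mathcal Q_\delta)\ge\epsilon_{\max}/t .$$

**Step 3.** Let $r=\epsilon_{\max}L/32$. If $r\le\epsilon_{\max}/t$, Step 2 proves the second claim. Otherwise take $\beta=\epsilon_{\max}/4$.

Since $L\le2$, we have $r\le\epsilon_{\max}/16$ and $u\ge8/L\ge4$. Therefore $\bar m\le r/100$ and $\beta+\bar m\le\epsilon_{\max}/2$. Also,
$$\Delta(r)-\bar m\ge\frac r3\ge\frac{\epsilon_{\max}}{3t}\ge\frac{\delta\epsilon_{\max}}2,$$
so (7) holds. Finally, $u\ge8/L\ge4\min\{\sqrt{\log n},\sqrt{\log(1/\epsilon)}\}$, which gives $A(u)\ge1\ge20r$. Lemma 2 yields $r_\alpha(\epsilon,\mathcal Q_\delta)\ge r$. ∎

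### A.3 Proof of Theorem 2

Take the true $\theta$ to be $0$ and let $P$ be the data law. The event $E=\{\|F_n-P\|\le\gamma\}$ has probability at least $1-\alpha/8$.

**Coverage.** If $Q\in\mathcal Q_\delta$, then on $E$,
$$\epsilon\delta\le\|P-\Phi\|\le\|F_n-\Phi\|+\gamma ,$$
so $\hat\epsilon(0)\ge\epsilon$. Each count $nP_n(\pm X\ge u_j)$ stochastically dominates a binomial variable with parameters $n$ and $(1-\epsilon)\bar\Phi(u_j)$. By Chebyshev's inequality, each of the four inequalities (3), with $\epsilon$ in place of $\hat\epsilon(0)$, fails with probability at most $\alpha/32$.

So $0$ is accepted with probability at least $1-\alpha/4$. The interval of Luo and Gao adds at most $\alpha/2$ to the error.

**Length.** The bound $CL$ is inherited from their interval. Now assume $tA(\kappa t)\le c_*$. The constants $C_1,C_2,\ldots$ below do not depend on $c_*$.

Put $\tau_1=t$ and $\tau_2=\kappa t$. Mills' ratio gives $\bar\Phi(u_j)\asymp e^{-\tau_j^2/2}/t$, so
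$$\frac{\epsilon+\sqrt{\bar\Phi(u_j)/n}}{\bar\Phi(u_j)}\le\frac{C_1A(\tau_j)}t\le\frac{C_1c_*}{t^2}. \tag{8}$$
For small $c_*$, it follows that $P(\pm X\ge u_j)\le2\bar\Phi(u_j)\le1/2$.

For the uniform empirical distribution function $U_n$, the process $(U_n(s)-s)/(1-s)$ is a martingale (Shorack and Wellner, 1986, Chapter 3). Kolmogorov's maximal inequality gives, for $q\le1/2$,
$$\mathbb P\Big(\sup_{s\le q}|U_n(s)-s|>y\Big)\le\frac{2q}{ny^2}.$$
Apply this to both tails and both $j$ through the quantile transform. With probability at least $1-\alpha/4$,
$$P_n(\pm X\ge x)\le\bar\Phi(x)+\epsilon+8\sqrt{\frac{\bar\Phi(u_j)}{\alpha n}}\qquad\text{for all }x\ge u_j,\ j=1,2 . \tag{9}$$

Work on the intersection of $E$ and (9), and let $r>0$ be accepted. Negative candidates are symmetric. Combining (3), (8), (9) and $\bar\Phi(u+r)\le e^{-ur}\bar\Phi(u)$ gives
$$1-\hat\epsilon(r)\le e^{-u_jr}+C_2A(\tau_j)/t .$$
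The left side is at least $4/5$, and the last term is at most $1/5$ for small $c_*$. Taking logarithms,
$$u_jr\le\Lambda(\hat\epsilon(r))+2C_2A(\tau_j)/t .$$
By (6), on $E$ we have
$$\hat\epsilon(r)\le tr+(\epsilon+2\gamma)/\delta\le tr+C_3A(t)/t .$$
Write $y=tr$. Since $\hat\epsilon(r)\le\epsilon_{\max}$ and $\Lambda$ is Lipschitz on $[0,\epsilon_{\max}]$, the cases $j=2$ and $j=1$ become
$$(\kappa+t^{-2})\,y\le\Lambda(\min\{y,\epsilon_{\max}\})+C_4c_*/t^2, \tag{10}$$
$$(1+t^{-2})\,y\le\Lambda(\min\{y,\epsilon_{\max}\})+C_4A(t)/t . \tag{11}$$

We now bound $y$ in three stages.

1. Convexity gives $\Lambda(\min\{y,\epsilon_{\max}\})\le\kappa y$. So (10) gives $y\le C_4c_*$, which is at most $\epsilon_{\max}/2$ for small $c_*$.

2. On $[0,\epsilon_{\max}/2]$, strict convexity gives $\Lambda(y)\le\kappa'y$ with a constant $\kappa'<\kappa$. So (10) gives $(\kappa-\kappa')y\le C_4c_*/t^2$. For small $c_*$, this means $y\le1/(2t^2)$.

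3. Now $\Lambda(y)\le y+y^2\le y+y/(2t^2)$. So (11) gives $y/(2t^2)\le C_4A(t)/t$, that is, $r\le2C_4A(t)$.

The total failure probability is at most $\alpha/2+\alpha/8+\alpha/4<\alpha$. ∎

## Appendix B. Proofs in Section 4

For $v=(a,b)$, let $\Gamma_v$ be the time-one flow of $\dot x=a+bx$:
$$\Gamma_v(x)=e^bx+a\,\frac{e^b-1}b ,$$
with $\Gamma_v(x)=x+a$ if $b=0$. In the location model we always take $b=0$. The map $v\mapsto\Gamma_v$ is a diffeomorphism onto $G$, and $\Gamma_{sv}\Gamma_{s'v}=\Gamma_{(s+s')v}$.

The norm $\|\cdot\|$ is invariant under $G$. The map $g\mapsto gF$ is continuous in this norm because $F$ is continuous.

### B.1 A Lemma on the Parametrization

**Lemma 3.** *There is a constant $C$, depending only on the model, such that:*

*(a) $\|\Gamma_vF-\Gamma_wF\|\le C|v-w|$ whenever $|v|,|w|\le1$;*

*(b) if $\|\Gamma_vF-F\|\le0.45$, then $|v|+|\Gamma_v(0)|\le C\|\Gamma_vF-F\|$.*

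*Proof.* (a) In the location model this holds because $f$ is bounded. In the location-scale model, fix $x$ and let $y_s=\Gamma_{-v-s(w-v)}(x)$ for $s\in[0,1]$. Then $|dy_s/ds|\lesssim|v-w|(1+|y_s|)$. Since $f(y)\lesssim1/(1+|y|)$,
$$|\Gamma_vF(x)-\Gamma_wF(x)|=|F(y_0)-F(y_1)|\lesssim\int_0^1\frac{|dy_s/ds|}{1+|y_s|}\,ds\lesssim|v-w| .$$

(b) We first show that $B=\{g:\|gF-F\|\le0.45\}$ is compact. It is closed. Choose $x_1<x_2$ with $F(x_1)=0.5$ and $F(x_2)=0.52$. For $g\in B$ we have $F(g(x_i))\in[0.05,0.97]$, so $g(x_1)$ and $g(x_2)$ are bounded. This bounds the intercept and the slope of $g$. Since $B$ is closed under inversion, the slope is also bounded away from zero.

If $\Gamma_vF=F$, then $\Gamma_{kv}\in B$ for every integer $k$, which forces $v=0$. By continuity and compactness, there is $c>0$ with $\|\Gamma_vF-F\|\ge c$ whenever $|v|\ge1$.

For $0<|v|<1$, take $k=\lceil1/|v|\rceil\le2/|v|$. Invariance and the triangle inequality give
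$$c\le\|\Gamma_{kv}F-F\|\le k\|\Gamma_vF-F\| .$$
Thus $\|\Gamma_vF-F\|\ge(c/2)\min\{|v|,1\}$ for all $v$. On $B$, $|v|$ is bounded and $|\Gamma_v(0)|\lesssim|v|$. The claim follows. ∎

### B.2 Proof of Proposition 1

Suppose the claim fails. Then there are $\epsilon_k\in(0,\epsilon_{\max}]$, $g_k\in G$ and $Q_k$ with ${\rm dist}(Q_k,\mathcal N)\ge\eta$ such that
$$\|Q_k-S_k\|\to0,\qquad S_k:=F+\frac{g_kF-F}{\epsilon_k}.$$
In particular $\|g_kF-F\|\le(1+o(1))\epsilon_k$. By Lemma 3(b), for large $k$ we can write $g_k=\Gamma_{\epsilon_kv_k}$ with $v_k$ bounded. Pass to a subsequence along which $v_k\to v$ and $\epsilon_k\to\epsilon$.

**Case 1: $\epsilon>0$.** Both $S_k$ and $Q_k$ converge uniformly to $S=F+(\Gamma_{\epsilon v}F-F)/\epsilon$. A uniform limit of distribution functions is a distribution function. So $S\in\mathcal N$, which contradicts ${\rm dist}(Q_k,\mathcal N)\ge\eta$.

**Case 2: $\epsilon=0$.** Let $h_k=\Gamma_{\epsilon_kv}$ and
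$$S_k'=F+\frac{h_kF-F}{\epsilon_k}.$$
Lemma 3(a) gives $\|S_k'-S_k\|\le C|v_k-v|$ for large $k$. Hence $\beta_k:=\|Q_k-S'_k\|\to0$. It suffices to show that $S'_k$ is nondecreasing, for then $S_k'\in\mathcal N$ and we again have a contradiction.

For every interval $I$, we have $S'_k(I)\ge Q_k(I)-2\beta_k\ge-2\beta_k$. Equivalently,
$$h_kF(I)\ge(1-\epsilon_k)F(I)-2\epsilon_k\beta_k .$$
Affine maps send intervals to intervals. Applying this inequality to $h_k^{-j}(I)$ gives
$$h_k^{j+1}F(I)\ge(1-\epsilon_k)\,h_k^jF(I)-2\epsilon_k\beta_k\qquad(j\ge0).$$
Fix $s>0$ and iterate $m_k=\lfloor s/\epsilon_k\rfloor$ times:
$$\Gamma_{m_k\epsilon_kv}F(I)\ge(1-\epsilon_k)^{m_k}F(I)-2s\beta_k .$$
Letting $k\to\infty$ yields
$$\Gamma_{sv}F(I)\ge e^{-s}F(I)\ge(1-s)F(I)\qquad\text{for all }s>0\text{ and all intervals }I .$$
With $s=\epsilon_k$, this says $S_k'(I)\ge0$ for all intervals $I$. ∎

### B.3 Proof of Theorem 3

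Let $P=P_{\epsilon,g_0,Q}$, with $g_0(x)=\theta_0+\sigma_0x$. We work on the event $\|F_n-P\|\le\gamma_n$, which has probability at least $1-\alpha$. On it,
$$T_n\le\|F_n-g_0F\|\le\epsilon+\gamma_n .$$

(i) Invariance and Proposition 1 give $c_\eta\epsilon\le\inf_g\|P-gF\|\le T_n+\gamma_n$. Hence $\hat\epsilon\ge\epsilon$, and $g_0$ satisfies the constraint in (5).

(ii) We have $\hat\epsilon\le K(\epsilon+2\gamma_n)$ and $\gamma_n\le1/40$. Any $g$ satisfying the constraint in (5) obeys
$$\|g_0^{-1}gF-F\|\le\hat\epsilon+\epsilon+2\gamma_n\le\min\{0.45,\ (K+1)(\epsilon+2\gamma_n)\}.$$
Since $g_0^{-1}g(0)=(g(0)-\theta_0)/\sigma_0$, Lemma 3(b) gives the bound.

(iii) Apply Lemma 1 to the clean law $P_0=gF$ and the identical law $P_1=P_{\epsilon_1,{\rm id},Q}$. ∎

## Appendix C. Proofs in Section 5

Let $\lambda(g)$ be the smallest $\lambda\in[0,\infty]$ such that $gF\ge e^{-\lambda}F$ as measures. The signed measure $F+(gF-F)/\epsilon$ is a probability law exactly when $\Lambda(\epsilon)\ge\lambda(g)$. Therefore
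$$\delta^*=\sup\Big\{\frac{\|gF-F\|}{1-e^{-\lambda(g)}}:\ 0<\lambda(g)\le\Lambda(\epsilon_{\max})\Big\}, \tag{12}$$
with $\sup\emptyset=0$.

For $F=\Phi$ and $g\ne{\rm id}$, maximizing the log density ratio gives
$$\lambda(g)=\log\sigma+\frac{\theta^2}{2(\sigma^2-1)}\quad\text{if }\sigma>1,\qquad\lambda(g)=\infty\quad\text{if }\sigma\le1 . \tag{13}$$

### C.1 Proof of Theorem 4

(i) Choose $Q=F+(gF-F)/\epsilon_1\in\mathcal N$ with $\|Q-F\|>\delta$. Then $g\neq{\rm id}$. If $g(0)\ne0$, apply Theorem 3(iii). This settles the location model.

In the Gaussian location-scale model, $g$ may be a pure dilation with $\sigma>1$. By (13), we can decrease $\sigma$ slightly and then take a small $\theta\ne0$, keeping $\lambda(g)\le\Lambda(\epsilon_1)$. By continuity the new $Q$ remains in $\mathcal Q_\delta$, and Theorem 3(iii) applies.

(ii) The triangle inequality gives ${\rm dist}(\mathcal Q_\delta,\mathcal N)\ge\delta-\delta^*$. The upper bound follows from Theorem 3(i) and (ii).

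Now let the Fisher information $J$ be finite, and let $F_r$ have density $f_r=f(\cdot-r)$. Then ${\rm Hel}(F,F_r)\le\sqrt J\,|r|/2$. Lemma 1, applied to two clean laws, gives the lower bound $1/(2\sqrt{nJ})$.

For $\epsilon>0$, take $r=(1-\delta)\epsilon/\sqrt J$, so that $\tau:={\rm TV}(F,F_r)\le(1-\delta)\epsilon/2$. Consider the law with continuous part $(1-\epsilon)\max(f,f_r)$ and an atom of mass $\epsilon-(1-\epsilon)\tau$ at a point $M$. It is a contamination at level $\epsilon$ of both $F$ and $F_r$.

In either representation, the contamination puts mass at least $(1+\delta)/2$ at $M$. So it is $\delta$-separated from the inlier law when $M$ is large. Lemma 1 gives the lower bound $r$. ∎

### C.2 Proof of Proposition 2

**Light tails.** In the first two rows of Table 1, $\lambda(g)=\infty$ for every nonzero shift. Hence $\delta^*=0$.

**Laplace and logistic.** For a symmetric unimodal density and a shift by $r>0$, we have $\|F_r-F\|=2F(r/2)-1$. For the standard Laplace and logistic laws, $\lambda=r$.

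With $y=e^{-r/2}$, the distance is $1-y$ for Laplace and $(1-y)/(1+y)$ for logistic. The ratios in (12) are thus $(1+y)^{-1}$ and $(1+y)^{-2}$. Both are largest at $y=\sqrt{1-\epsilon_{\max}}$.

**Cauchy.** Here $e^\lambda=\sup_x(1+(x-r)^2)/(1+x^2)$, which solves $e^\lambda+e^{-\lambda}=2+r^2$. With $\beta=1-e^{-\lambda}$ we get $r=\beta/\sqrt{1-\beta}$, and
$$\|F_r-F\|=\frac2\pi\arctan\frac r2=\frac2\pi\arcsin\frac\beta{2-\beta}.$$
The right side is convex in $\beta$ and vanishes at $0$. So its ratio to $\beta$ is largest at $\beta=\epsilon_{\max}$.

**Gaussian location-scale.** By (13) and affine invariance, the pairs $(gF,F)$ with $0<\lambda(g)<\infty$ are equivalent to the pairs $(\Phi,H)$ with $H$ Gaussian of variance less than one. These $H$ are exactly the laws $H_s$, for $s>0$ and $z\in\mathbb R$, with density
$$h_s(x)=\phi(x)\exp\{\ell(s)-s(x-z)^2/2\},$$
where $\ell(s)$ is the normalizing constant. The density ratio is largest at $x=z$, so $\lambda=\ell(s)$.

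Differentiating in $s$ gives $\ell'(s)=\frac12\int(x-z)^2h_s>0$ and
$$\partial_sH_s=\ell'(s)(H_s-R_s),$$
where $R_s$ has density proportional to $(x-z)^2h_s(x)$. After $H_s$ is standardized, $R_s$ has density $(ax+b)^2\phi(x)$ with $a^2+b^2=1$. Moreover,
$$\int_{-\infty}^x\big(1-(ay+b)^2\big)\phi(y)\,dy=(a^2x+2ab)\phi(x).$$
On the unit circle, the maximum of $|a^2x+2ab|$ is $(|x|+\sqrt{x^2+4})/2$. For $x\ge0$, its product with $\phi(x)$ has logarithmic derivative $-x+(x^2+4)^{-1/2}$. So the product is largest at $x^2=\sqrt5-2$, where it equals $\delta_0$.

Integrating in $s$ gives $\|H_s-\Phi\|\le\delta_0\ell(s)$. Since $\lambda/(1-e^{-\lambda})\le\kappa$ for $\lambda\le\Lambda(\epsilon_{\max})$, (12) gives $\delta^*\le\kappa\delta_0$.

Conversely, take a maximizing triple $(a,b,x)$, which has $a\neq0$, and put $z=-b/a$. Then $|H_s(x)-\Phi(x)|/\ell(s)\to\delta_0$ as $s\downarrow0$. Hence $\delta^*\ge\delta_0$.

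**Symmetric densities.** Suppose $F_r\ge(1-\epsilon)F$ as measures. Reflecting about $r/2$ gives $F\ge(1-\epsilon)F_r$. For a Borel set $B$, let $D=F_r(B)-F(B)$. Then
$$D\le\epsilon F_r(B)\qquad\text{and}\qquad D=F(B^c)-F_r(B^c)\le\epsilon F(B^c).$$
Adding these gives $2D\le\epsilon(1+D)$. Thus $\|F_r-F\|/\epsilon\le1/(2-\epsilon)$, which proves the general bound. ∎

## Appendix D. Proofs in Section 6

### D.1 Proof of Corollary 1

Use (5) with $K=K_n$ defined by $C(K_n+1)=\omega_n$, where $C$ is the constant in Theorem 3(ii). That theorem gives (b).

If $Q\ne\Phi$, then $\eta={\rm dist}(Q,\mathcal N)>0$, and Theorem 3(i) applies once $K_n\ge1/c_\eta$. If $Q=\Phi$, the data are clean and the DKW inequality gives coverage. This proves (a).

Now suppose $\omega_n\le M$. For $u>0$, let $Q_u$ have density
$$q_u(x)=\frac{\phi(x)(1-x/u)_+}{Z_u},\qquad Z_u=1+\frac1u\int(x-u)_+\phi(x)\,dx .$$
The function
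$$\rho_u(x):=u\Big(\frac{q_u(x)}{\phi(x)}-1\Big)+x=(u-x)(Z_u^{-1}-1)+\frac{(x-u)_+}{Z_u}$$
tends to zero in $L^2(\Phi)$ as $u\to\infty$.

Set $r=2M/\sqrt n$ and $P=(1-ur)\Phi+urQ_u$. For fixed $u$ and large $n$, we have $ur\le\epsilon_{\max}$, so the density of $P$ is at least $\phi/2$. In $L^2(\Phi)$,
$$\frac{dP}{d\Phi}-\frac{d\Phi_{-r}}{d\Phi}=r\rho_u+O(r^2).$$
It follows that
$$n\,{\rm Hel}^2(P,\Phi_{-r})\le8M^2\big(\|\rho_u\|_{L^2(\Phi)}+O(r)\big)^2 .$$
Fix $u$ large enough that this is below $1/16$ for all large $n$.

By (a), for large $n$ the interval has coverage under both $P$ and $\Phi_{-r}$. As in Lemma 1, under $\Phi_{-r}$ it then has length at least $2M/\sqrt n$ with probability greater than $\alpha$. This contradicts (b) at $\epsilon=0$. ∎

### D.2 Proof of Corollary 2

Halfspaces have VC dimension $p+1$. Hence, with probability at least $1-\alpha$, the data law $P$ satisfies $\|P_n-P\|_{\rm H}\le\gamma:=C_\alpha\sqrt{p/n}$ (van der Vaart and Wellner, 1996, Section 2.14). Take $n$ large enough that $\gamma\le1/40$.

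Let $\delta'=(\delta+\delta^*)/2$. In some unit direction, the projections of $Q$ and $N(\theta,S)$ are at Kolmogorov distance at least $\delta'$. Every candidate Gaussian projects into the corresponding univariate model. So Proposition 1, with $\eta=\delta'-\delta^*$, gives
$$\inf_{\theta',S'}\|P-N(\theta',S')\|_{\rm H}\ge c_\eta\epsilon ,$$
where $c_\eta$ does not depend on $p$.

Define $T_n$ and $\hat\epsilon$ as in Section 4.2, using $\|\cdot\|_{\rm H}$, $\gamma$ and $K=1/c_\eta$. Keep every $\theta'$ for which $\|P_n-N(\theta',S')\|_{\rm H}\le\hat\epsilon+\gamma$ for some admissible $S'$. As in Appendix B.3, $\theta$ is kept, and every kept pair satisfies
$$\|N(\theta',S')-N(\theta,S)\|_{\rm H}\le\min\{0.45,\ (K+1)(\epsilon+2\gamma)\}.$$
Lemma 3(b), applied in each direction $u$, gives
$$|u^\top(\theta'-\theta)|\le C(\epsilon+\gamma)\sqrt{u^\top Su}.$$
Taking the supremum over $u$ gives the diameter bound.

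For $\delta<\delta^*$, take the product of the invisible law from Appendix C.1 with $N(0,I_{p-1})$. It is $\delta$-separated in halfspace distance. Mixing it with $N(0,I_p)$ gives a clean Gaussian law whose mean is a fixed nonzero vector. The argument of Lemma 1 then gives a constant lower bound on the diameter. ∎
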